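# A Short Proof of Concentration for Permutation Tests in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golland, Liang, Mukherjee and Panchenko proved that a class of finite VC dimension cannot fit randomly permuted labels much better than a constant classifier, and that the rate is faster when the two labels are not equally likely. Their proof uses a coupling, a dyadic decomposition, Talagrand's inequality, symmetrization and chaining. We derive the whole theorem from a union bound, Sauer's lemma and Hoeffding's inequality for independent coin tosses, and we include the short proofs of both lemmas. No inequality for dependent variables or for sampling without replacement is needed. The constants are explicit, and for unbalanced labels the square-root term in the original bound can be removed.

**Keywords:** Classification, Permutation testing, VC dimension, Exchangeability, Random walks.

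## 1. Introduction

In medical imaging and gene expression studies, classifiers are often trained on few examples with many features, so a small error may be an accident. A permutation test guards against this by shuffling the labels, training again, and comparing the original error with the errors after shuffling. The test is informative only if shuffled labels are hard to fit.

The main theorem of Golland et al. (2005, Theorem 1) says that they are. For $l$ examples and a class of VC dimension $V$, the gain over the constant classifier is at most of order $\sqrt{V\log l/l}$. For unbalanced labels, the part of the bound that involves $V$ drops to order $V\log l/l$. The obstacle in the proof is that the shuffled labels are not independent of the sample, nor of each other once the sample is given.

The purpose of this note is to get around that obstacle by conditioning in two ways. Given the *sample*, the sum of the shuffled labels over any $m$ positions has the same law as their sum over the first $m$ positions. A union bound therefore replaces all the classifiers by the partial sums of one sequence. Given the *permutation*, that sequence consists of independent coin tosses.

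Section 2 fixes the notation. Section 3 proves the theorem, draws its consequences for training errors and p-values, and shows that the fast rate has the correct order. Section 4 lists what the argument leaves untouched. The complete proof is in Section 3.1.

### 1.1 Related work and origins of the ideas

The only earlier proof of the full statement that we know is that of Golland et al. It couples the permuted labels to a sequence independent of the sample and splits the class into dyadic levels. Each level is then treated by Talagrand's convex hull inequality, symmetrization, Dudley's entropy integral and the entropy bound for VC classes.

Later work studied related suprema. Magdon-Ismail (2010) bounded the generalization error by a permutation complexity. Tolstikhin et al. (2015) compared permuted and independent signs by a coupling. Maillard and Saumard (2026) proved concentration of permuted suprema over general classes by exchangeable pairs.

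Our first step, which is to fix the sample, permute it, and take a union bound over the subsets cut out by the class, is due to Vapnik and Chervonenkis (1971). It is usually followed by a tail bound for sampling without replacement, obtained for instance from the comparison theorem of Hoeffding (1963, Theorem 4). The analyses of permutation scan statistics by Walther (2010) and Arias-Castro et al. (2018) use such tail bounds, and they are the closest to ours in method.

It is also known that a negative drift gives a fast rate over a finite class without localization. For independent signs this is the offset lemma of Liang et al. (2015); see also Zhivotovskiy and Hanneke (2016, Lemma 4). Our contribution is the reduction (6) below, which passes from permuted to independent labels with neither a coupling nor a comparison theorem.

## 2. The Permutation Procedure

Let $S=((\mathbf x_i,y_i))_{i=1}^l$ be an i.i.d. sample from a distribution on $\mathbb R^n\times\{-1,1\}$. The labels may depend on the features in any way. Put

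$$p=\mathbb P(y_1=1),\qquad \delta=1-2p .$$

A classifier is identified with the set $c\subseteq\mathbb R^n$ on which it predicts $+1$. Let $\mathcal C$ be a class of such sets, with VC dimension $V<\infty$. We keep the standing assumptions of Golland et al. that $\emptyset\in\mathcal C$ and $p\le 1/2$, so $0\le\delta\le1$. As usual, suprema over $\mathcal C$ are assumed measurable.

Let $\pi$ be a uniform permutation of $\{1,\dots,l\}$, independent of $S$, and let $\varepsilon_i=y_{\pi(i)}$ be the permuted labels. The quantity to be bounded is

$$G_l(\pi)=\max_{c\in\mathcal C}\ \frac1l\sum_{i=1}^l I(\mathbf x_i\in c)\,\varepsilon_i .$$

Golland et al. define it with $y_i=2I(\mathbf x_i\in c_0)-1$, where $c_0$ is the target concept or, for noisy data, a Bayes classifier. This is a special case of our setting, with $p=P(c_0)$.

If $\hat p$ is the fraction of positive labels in $S$, then $c$ makes $l\hat p-\sum_i I(\mathbf x_i\in c)\varepsilon_i$ mistakes on the permuted data. The smallest training error is therefore

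$$e_l(\pi)=\hat p-G_l(\pi). \tag{1}$$

The exact p-value of the permutation test is $p_0=\mathbb P(e_l(\pi)\le e_l(\mathrm{id})\mid S)$, where $\mathrm{id}$ is the identity permutation.

## 3. An Elementary Analysis of the Permutation Procedure

### 3.1 Concentration

The theorem of Golland et al. asserts that, for an absolute constant $K$ and every $t>0$, with probability at least $1-Ke^{-t/K}$,

$$G_l(\pi)\le K\min\left(\sqrt{\frac{V\log l}{l}},\ \frac{V\log l}{l\,\delta^2}\right)+\sqrt{\frac{Kt}{l}}. \tag{2}$$

Here and below, the second entry of the minimum is $+\infty$ when $\delta=0$. We prove the following form of it.

**Theorem 1** *Let $l\ge2$ and $V\ge1$. For every $s>0$,*

$$\mathbb P\big(G_l(\pi)\ge s\big)\le l^{3V}e^{-l(s^2/2+\delta s)}. \tag{3}$$

*In particular, for every $t>0$, with probability at least $1-e^{-t}$,*

$$G_l(\pi)\le \min\left(\sqrt{\frac{6V\log l}{l}},\ \frac{3V\log l}{l\,\delta}\right)+\sqrt{\frac{2t}{l}}. \tag{4}$$

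**Remark**

Since $\delta^2\le\delta$, inequality (4) gives (2) with $K=3$. The two excluded cases of (2) are trivial. If $V=0$, then $\mathcal C=\{\emptyset\}$ and $G_l=0$. If $l=1$, the claim is vacuous for $t\le1$ and follows from $G_l\le1$ for $t>1$.

When $\delta>0$, inequality (3) also shows that with probability at least $1-e^{-t}$,

$$G_l(\pi)\le\frac{3V\log l+t}{l\,\delta}.$$

Unlike (2), this bound has no term of order $l^{-1/2}$.

We need two textbook facts, and we recall their standard proofs. The first is due to Sauer (1972) and Shelah (1972), and in a slightly weaker form to Vapnik and Chervonenkis (1971); the induction is that of Pajor (1985). The second is due to Hoeffding (1963).

**Lemma 2** *For any $\mathbf x_1,\dots,\mathbf x_l$, there are at most $(l+1)^V$ distinct sets $\{i:\mathbf x_i\in c\}$ with $c\in\mathcal C$.*

**Proof**

A family $\mathcal A$ of subsets of $\{1,\dots,l\}$ shatters $B$ if every subset of $B$ equals $A\cap B$ for some $A\in\mathcal A$. We claim that $\mathcal A$ shatters at least $|\mathcal A|$ sets. This is clear for $l=0$. For $l\ge1$, apply induction to the families $\{A\in\mathcal A:l\notin A\}$ and $\{A\setminus\{l\}:l\in A\in\mathcal A\}$. If either shatters $B$, so does $\mathcal A$. If both do, then $\mathcal A$ also shatters $B\cup\{l\}$. This proves the claim. The family in the lemma shatters only sets of size at most $V$, and there are at most $(l+1)^V$ of those. □

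**Lemma 3** *If $W$ is a sum of $m$ i.i.d. variables with values in $\{-1,1\}$, then $\mathbb P(W-\mathbb EW\ge v)\le e^{-v^2/(2m)}$ for all $v>0$.*

**Proof**

Let $\xi$ be one summand and let $\psi(\lambda)=\log\mathbb Ee^{\lambda\xi}$. Since $\xi^2=1$, we have $\psi''=1-(\psi')^2\le1$, so $\psi(\lambda)\le\lambda\mathbb E\xi+\lambda^2/2$. By Markov's inequality, the probability is at most $e^{-\lambda v+m\lambda^2/2}$ for every $\lambda>0$. Take $\lambda=v/m$. □

**Proof of Theorem 1**

Write $W_m=\varepsilon_1+\dots+\varepsilon_m$.

*Fix the sample.* If $A\subseteq\{1,\dots,l\}$ has $m$ elements, then $\pi(A)$ and $\pi(\{1,\dots,m\})$ are both uniform $m$-element subsets. So $\sum_{i\in A}\varepsilon_i$ has the same conditional law as $W_m$. The empty sum is $0<ls$. Hence, whatever the size of $A$,

$$\mathbb P\Big(\sum_{i\in A}\varepsilon_i\ge ls\ \Big|\ S\Big)\le\sum_{m=1}^l\mathbb P(W_m\ge ls\mid S). \tag{5}$$

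By Lemma 2, $lG_l(\pi)$ is the maximum of $\sum_{i\in A}\varepsilon_i$ over at most $(l+1)^V\le l^{2V}$ sets $A$, which are determined by $S$. Take a union bound over these sets and then average over $S$:

$$\mathbb P\big(G_l(\pi)\ge s\big)\le l^{2V}\sum_{m=1}^l\mathbb P(W_m\ge ls). \tag{6}$$

*Fix the permutation.* For each value of $\pi$, the sequence $(\varepsilon_i)$ is a fixed rearrangement of $(y_i)$, so it is i.i.d. with mean $-\delta$. The same is then true unconditionally. By Lemma 3, for $1\le m\le l$,

$$\mathbb P(W_m\ge ls)\le\exp\left(-\frac{(ls+\delta m)^2}{2m}\right)\le\exp\left(-\frac{ls^2}{2}-l\delta s\right),$$

where we expanded the square and used $m\le l$. Substituting into (6) proves (3), since $l^{2V+1}\le l^{3V}$.

For (4), let $r$ denote the minimum that appears there. Whichever entry attains it, $l(r^2/2+\delta r)\ge3V\log l$. For $s=r+\sqrt{2t/l}$ we thus have $l(s^2/2+\delta s)\ge3V\log l+t$, and the right side of (3) is at most $e^{-t}$. □

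### 3.2 Consequences for training errors and p-values

**Corollary 4** *Under the assumptions of Theorem 1, let $r$ be the minimum in (4). With probability at least $1-3e^{-t}$,*

$$|e_l(\pi)-p|\le r+3\sqrt{\frac{t}{2l}}.$$

*Moreover, for all $s>0$ and $0<\alpha<1$,*

$$\mathbb P\big(e_l(\mathrm{id})\le\hat p-s\ \text{ and }\ p_0>\alpha\big)\le\alpha^{-1}\,l^{3V}e^{-l(s^2/2+\delta s)}.$$

**Proof**

Since $\emptyset\in\mathcal C$, we have $G_l\ge0$, so (1) gives $|e_l(\pi)-p|\le G_l(\pi)+|\hat p-p|$. By Lemma 3 applied to $(y_i)$ and to $(-y_i)$, we have $|\hat p-p|\le\sqrt{t/(2l)}$ with probability at least $1-2e^{-t}$. Together with (4), this proves the first claim.

If $e_l(\mathrm{id})\le\hat p-s$, then (1) gives $p_0\le\mathbb P(G_l(\pi)\ge s\mid S)$. Apply Markov's inequality to this conditional probability and use (3). □

Thus it is unlikely that the test fails to reject when the trained classifier beats the constant one by well over $r$.

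### 3.3 The order of the fast rate

A union bound might be expected to be wasteful. The next example shows that, for fixed $V$ and $\delta$ and large $l$, the fast rate is correct up to an absolute constant. The block argument is that of Erdős and Rényi (1970). It plays no part in the proof of Theorem 1.

**Proposition 5** *Fix $0<\delta\le1/2$ and an even $V\ge2$. There are a distribution with $1-2p=\delta$ and a class of VC dimension $V$ such that*

$$\lim_{l\to\infty}\mathbb P\left(G_l(\pi)\ge\frac{V\log l}{16\,l\,\delta}\right)=1.$$

**Proof**

Let $\mathbf x=(z,w)$ be uniform on the unit square, and let $y=1$ exactly when $w\le p$. Let $\mathcal C$ consist of the sets $J\times\mathbb R$, where $J$ is a union of at most $V/2$ intervals. This class has VC dimension $V$. The labels are independent of the $z_i$ and of $\pi$, so the $\varepsilon_i$ remain i.i.d. when listed in increasing order of $z_i$.

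Put $\theta=\log\frac{1+\delta}{1-\delta}$ and note that $\theta\le\frac{2\delta}{1-\delta}\le4\delta$. From the list take $\lfloor l/m\rfloor$ disjoint blocks of $m=\lceil\log l/(2\delta\theta)\rceil$ consecutive terms. Call a block good if its sum is at least $\delta m$, that is, if at least a fraction $1-p$ of its signs are positive.

For fixed $0<p<q<1$, a binomial variable with parameters $m$ and $p$ is at least $qm$ with probability $e^{-mD+o(m)}$, where $D=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ (Chernoff, 1952). For $q=1-p$ we get $D=\delta\theta$. So each of the $l^{1-o(1)}$ independent blocks is good with probability $l^{-1/2+o(1)}$, and with probability tending to one there are at least $V/2$ good blocks. Selecting $V/2$ of them by intervals gives

$$lG_l(\pi)\ge\frac{V\delta m}{2}\ge\frac{V\log l}{4\theta}\ge\frac{V\log l}{16\,\delta}.\qquad\square$$

### 3.4 Comments on the proof

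The sum over all $m$ in (5) is what removes the dependence. The sizes of the sets cut out by $\mathcal C$ depend on $S$ and may be correlated with $\hat p$, so they cannot be treated as constants when we average over $S$. After summing over $m$, the bound no longer refers to these sets. The price is a factor $l$, which is absorbed into $l^{3V}$. At no point are the permuted labels assumed independent of the features.

The customary argument would estimate the left side of (5) while $S$ is still fixed. That requires a hypergeometric tail bound, whose drift is the random quantity $1-2\hat p$, and then a second concentration step to replace this drift by $\delta$. Averaging first makes both steps unnecessary.

The dyadic decomposition disappears because both rates are contained in the single exponent $(ls+\delta m)^2/(2m)$. The term $l^2s^2/(2m)$ gives the slow rate. The cross term $l\delta s$, which does not depend on $m$, gives the fast one.

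The first power of $\delta$ in (4) can also be extracted from the last optimization in the proof of Golland et al. Their coupling, however, costs a term of order $\sqrt{t/l}$ even when $\delta>0$, which (3) avoids.

## 4. Conclusion and Open Problems

The concentration theorem for the permutation procedure, with both of its rates, follows from counting subsets and bounding binomial tails. Two matters outside that theorem are not settled by our argument.

1. *Nearly balanced labels.* At $\delta=0$, chaining gives the order $\sqrt{V/l}$, without the logarithm in (2). Can a reduction as direct as (6) recover this improvement?

2. *Cross-validation.* The proof uses the fact that the training error is an extremum of sums over sets determined by the features. The leave-one-out error need not have this form, and the question of Golland et al. about that statistic in the nonrealizable case is not addressed here.
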